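\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\ST}{\mathcal{ST}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\depth}{depth}

\title{Block Rotations Reach Every Homogeneous Space\\ of the Rotation Group at the Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sub-cubic optimizers on the orthogonal group take steps that rotate disjoint blocks of at most $s$ coordinates. We ask how many such steps, with blocks fixed in advance, are needed to reach every point of a manifold $\M$ on which $\SO(d)$ acts transitively. Counting parameters shows that $2\dim\M/(d(s-1))$ steps are necessary. We prove that this many steps plus $O((d/s)^{14/15})$ are sufficient, for every block size and every such manifold. For $\SO(d)$ with $1\ll s\ll d$, this halves the depth of the best decomposition known to us. For Stiefel and flag manifolds the gain appears already with Givens rotations. The proof turns reachability into a scheduling problem for divided differences over $\F_2$ along the edges of a graph. For $\SO(d)$ with $d$ even we also give an explicit factorization algorithm.
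\end{abstract}

\section{Introduction and Related Work}

A Riemannian gradient step on $\SO(d)$ multiplies the iterate by $\exp(\Omega)$ for a skew-symmetric $\Omega$, at cubic cost. Choromanski et al.\ \cite{source} replace $\Omega$ by a sparse matrix whose graph has components of size $s$. A step then costs $O(d^2s)$ and its blocks run in parallel. These steps generate $\SO(d)$, so nothing is lost in what can eventually be represented. We study the quantitative form of this statement: \emph{after how many steps can every point be reached?}

The question makes sense on any homogeneous space $\M$ of $\SO(d)$, for example:
\begin{itemize}
\item \textbf{the group itself,} where products of permuted block-diagonal matrices serve as neural network layers \cite{gs,aliev} and as optical circuits \cite{kumar};
\item \textbf{Stiefel and Grassmann manifolds,} which consist of orthonormal $k$-frames and of $k$-planes;
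\item \textbf{flag manifolds,} which consist of the symmetric matrices with a given spectrum.
\end{itemize}
Write $T_s(\M)$ for the least number of steps (Definition \ref{def:schedule}). One step has at most $d(s-1)/2$ parameters, so
\begin{equation}\label{eq:count}
T_s(\M)\ \ge\ \frac{2\dim\M}{d(s-1)}.
\end{equation}
To approach this bound, almost every coordinate must be busy in almost every step, and almost no parameter may be redundant.

Elimination avoids redundancy, but leaves finished rows idle. Greedy Givens elimination \cite{modi} is optimal among parallel QR schemes and takes $(2+o(1))k$ steps on a $d\times k$ matrix with $d=o(k^2)$ \cite{cosnard}, whereas \eqref{eq:count} gives about $2k-k^2/d$. Arends et al.\ \cite{arends} eliminate with $s\times s$ blocks and minimize their total number asymptotically, for fixed $s$, but not the depth. Clements et al.\ \cite{clements} attain depth $d$ for the full group with $s=2$, which matches \eqref{eq:count} up to one step. The block version of Kumar and Dhand \cite{kumar} interleaves $d/s+1$ block layers with $d/s$ matching layers. This is about twice \eqref{eq:count} when $s$ is large. (The last three papers are written for unitary matrices.) Table \ref{tab} compares these bounds with ours.

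\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
manifold & block size & earlier & this paper (optimal)\\
\midrule
$\SO(d)$ & $3\le s=o(d)$ & $2d/s$ & $d/(s-1)$\\
Stiefel, $k=d/2$ & $2$ & $d$ & $3d/4$\\
Grassmann, $k=d/3$ & $2$ & $2d/3$ & $4d/9$\\
flags with three equal parts & $2$ & $d$ & $2d/3$\\
\bottomrule
\end{tabular}
\caption{Leading terms of upper bounds on $T_s(\M)$. ``Earlier'' is the best published bound we know of.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Optimal Depth on Every Homogeneous Space:} The bound \eqref{eq:count} is attained up to an additive $O((d/s)^{14/15})$. It is attained up to a factor $1+o(1)$ whenever $\dim\M\gg ds\log(2d/s)$ (Sec.~\ref{sec:main}).
\item \textbf{Scheduling Divided Differences:} Every nonzero mod 2 cohomology class of the real flag manifold can be reduced to $1$ by divided differences arranged at the corresponding depth (Sec.~\ref{sec:words}). This is the core of the proof.
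\item \textbf{Explicit Factorization:} On $\SO(d)$ with $d$ even, the angles for an asymptotically optimal schedule come from one cosine--sine decomposition and $O(d^3)$ further operations (Sec.~\ref{sec:explicit}).
\end{enumerate}

The topological tools are classical: the cycles of Bott and Samelson \cite{bott} and the divided differences of \cite{bgg,demazure}. Lemma \ref{lem:fire} is a block version of the greedy scheme of \cite{modi,cosnard}. Lemma \ref{lem:thin} borrows the splitting of rows into groups from tall-skinny QR \cite{tsqr}. All proofs omitted from the main body are in the Appendix. Constants in $O(\cdot)$ are absolute.

\section{The Geometry of Block Steps}\label{sec:geometry}

Throughout, $2\le s\le d$ and $[d]=\{1,\dots,d\}$. A homogeneous space is a manifold with a smooth transitive action of $\SO(d)$.

\begin{definition}[steps and schedules]\label{def:schedule}
A step is a partition $P$ of $[d]$ into blocks of size at most $s$. Let $\G_P$ be the group of rotations $\exp(\Omega)$ with $\Omega$ skew-symmetric and supported inside the blocks. We denote by $T_s(\M)$ the least $T$ for which there are a point $p\in\M$ and a schedule $P_1,\dots,P_T$ with $\G_{P_T}\cdots\G_{P_1}\,p=\M$.
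\end{definition}

Thus one schedule must reach all targets exactly. Inequality \eqref{eq:count} follows from $\dim\G_P\le d(s-1)/2$ and Sard's theorem.

\begin{definition}[words and depth]
A word on $W\subseteq[d]$ is a sequence $w=(e_1,\dots,e_\ell)$ of edges of the complete graph on $W$, and $|w|=\ell$. Its depth is the least $T$ such that, after repeatedly exchanging consecutive disjoint edges, $w$ splits into $T$ segments, each with all its edges inside the blocks of one step.
\end{definition}

Depth is subadditive under concatenation and does not increase when edges are deleted. A concatenation of words on disjoint sets has the largest of their depths. Let $\G(w)$ be the set of products $\mathbf G_{e_\ell}^{\theta_\ell}\cdots\mathbf G_{e_1}^{\theta_1}$, where $\mathbf G_e^\theta$ is the Givens rotation in the plane $e$. A schedule of length $\depth(w)$ covers $\G(w)$. The group $\D$ of diagonal matrices in $\SO(d)$ is covered by the two steps $\{12,34,\dots\}$ and $\{23,45,\dots\}$.

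\subsection{Flags and divided differences}

Let $\Fl$ be the manifold of ordered $d$-tuples $(L_1,\dots,L_d)$ of orthogonal lines in $\mathbb R^d$, and let $F_0$ be the tuple of coordinate axes. For $W\subseteq[d]$, let $\HH_W$ be the quotient of $\F_2[x_i:i\in W]$ by the ideal generated by the homogeneous symmetric polynomials of positive degree. Put $\HH=\HH_{[d]}$. By Borel's theorem \cite{borel}, $H^*(\Fl;\F_2)=\HH$, where $x_i$ is the first Stiefel--Whitney class of $L_i$. A \emph{class} always means a homogeneous element.

For an edge $e=\{i,j\}$, let $\sigma_e$ exchange $x_i$ and $x_j$, and put
\[
\partial_e f=\frac{f+\sigma_ef}{x_i+x_j},\qquad \partial_w=\partial_{e_\ell}\cdots\partial_{e_1}.
\]
The operator $\partial_e$ acts on $\HH_W$ for $e\subseteq W$ and lowers degree by one. Operators on disjoint edges commute.

\begin{lemma}[covering criterion]\label{lem:cover}
Let $K$ be a closed subgroup of $\SO(d)$, and let $f\in\HH$ be the Poincar\'e dual of the orbit $KF_0\subseteq\Fl$. If $\partial_wf=1$, then $\SO(d)=\G(w)\,\D\,K$.
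\end{lemma}

The criterion requires $f\ne0$. This can be arranged for any stabilizer at a small loss in dimension.

\begin{lemma}[stabilizers]\label{lem:stab}
After conjugation by a rotation, every closed subgroup $\Gamma\subseteq\SO(d)$ contains a closed subgroup $K$ such that $\dim K\ge\dim\Gamma-O(d^{3/2})$ and the Poincar\'e dual of $KF_0$ is nonzero.
\end{lemma}

\section{Scheduling Divided Differences on Graphs}\label{sec:words}

The two lemmas reduce our problem to the following algebraic statement.

\begin{theorem}\label{thm:words}
For every nonzero class $f\in\HH$ of degree $m$ there is a word $w$ with $\partial_wf=1$ and
\[
\depth(w)\le\frac{2m}{d(s-1)}+O\big((d/s)^{14/15}\big).
\]
\end{theorem}

Any word with $\partial_wf=1$ has length $m$, so the task is to fill the steps. The obstacle is a large set of vertices inside which every edge kills the current class.

\begin{definition}[flat sets and maximal words]
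A class $f$ is flat on $B$ if $\partial_ef=0$ for all edges $e\subseteq B$. For $f\ne0$, let $\delta_W(f)$ be the largest length of a word $w$ on $W$ with $\partial_wf\ne0$. A word attaining it is maximal for $f$ on $W$.
\end{definition}

A maximal word on $W$ makes the class flat on $W$, and words disjoint from a flat set keep it flat. Our plan is to put flat sets to work. A few outside vertices can keep a large flat set busy, and the set is flat again afterwards. We maintain a partition into flat sets and move vertices between them so that nearly all of them have about the same load per vertex.

\subsection{Pipelined broadcasts}

Fix $0<\gamma\le1/10$. For a sufficiently large absolute constant $C$, put
\[
\Lambda=\gamma^{-1}\log\frac{d}{\gamma s},\qquad
t(k)=\Big\lceil(1+C\gamma)\frac{2k}{s-1}+C\Lambda\Big\rceil .
\]
Give every vertex of $W\subseteq[d]$ a \emph{level}, initially $0$. To \emph{fire} an edge whose ends have equal levels is to raise one end by $1$. A \emph{round} is a sequence of firings inside the blocks of one step. In matrix terms, a row of level $z$ has $z$ leading zeros, and a firing is a Givens rotation that creates one more.

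\begin{lemma}[block elimination]\label{lem:fire}
There is a sequence of rounds such that, for every $1\le k\le|W|$, each of the levels $0,\dots,k-1$ holds exactly one vertex after $t(k)$ rounds.
\end{lemma}

A \emph{broadcast from $j$} is a word in which each edge joins a vertex already reached, starting with $j$, to a new vertex. Reversing the firings gives the following.

\begin{lemma}[broadcasts]\label{lem:broadcast}
Let $j_1,\dots,j_k$ be distinct vertices outside $B$. There are broadcasts $w_i$ from $j_i$, reaching exactly $B\cup\{j_1,\dots,j_i\}$, with $\depth(w_1\cdots w_k)\le t(k)$.
\end{lemma}

\subsection{Absorbing vertices into a flat set}

A vertex can be added to a flat set by \emph{any} broadcast of the right length. We use this freedom to pack maximal words tightly.

\begin{lemma}[absorption]\label{lem:thin}
Let $f\ne0$ be flat on $B$, let $J\ne\emptyset$ be disjoint from $B$, and put $\delta=\delta_{B\cup J}(f)$.
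\begin{enumerate}
\item[(a)] Some maximal word on $B\cup J$ has depth at most $t(|J|)$.
\item[(b)] If $|J|\le\gamma^2|B|$, some maximal word on $B\cup J$ has depth at most
$(1+O(\gamma))\frac{2\delta}{|B|(s-1)}+O(\Lambda)$.
\item[(c)] If $|B|\ge\max(|J|,\gamma^{-2})$, some word on $B\cup J$ of depth $O\big(\frac{\delta}{s|B|}+\gamma^{-2}\Lambda\big)$ sends $f$ to a nonzero class that is flat on $B\cup J$.
\end{enumerate}
\end{lemma}

\subsection{Balancing the load}

The next lemma finds work that is concentrated on few vertices, and so can be handed to any flat set.

\begin{lemma}\label{lem:square}
Let $f\ne0$.
\begin{enumerate}
\item[(a)] For $j\in W$ we have $\delta_{W\setminus\{j\}}(f)\ge\delta_W(f)-|W|$.
\item[(b)] Let $f$ be flat on disjoint sets $B,B'$, put $W=B\cup B'$, and suppose $\delta_W(f)>\kappa d$ for an integer $\kappa\ge1$. There are $S\subseteq W$ of size $2\kappa$ and a word $v$ on $S$ of length $\kappa^2$ such that $\partial_vf\ne0$ and $\delta_{W\setminus S}(\partial_vf)\ge\delta_W(f)-3\kappa d$.
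\end{enumerate}
\end{lemma}

For the rest of this section assume $d/s\ge10^{15}$ and take $\gamma=(s/d)^{1/15}$, so that $\Lambda=O(\gamma^{-2})$. A \emph{flat partition} for $f$ is a partition of $[d]$ into at most $2/\gamma$ sets on which $f$ is flat. Call a part \emph{large} if it has at least $\gamma^2d$ vertices. The other parts contain at most $2\gamma d$ vertices in total.

\begin{lemma}[balanced move]\label{lem:balance}
Suppose $f\ne0$ has a flat partition with two large parts $B,B'$ such that $\delta_{B\cup B'}(f)>6\gamma^5d^2$. Then there is a nonempty word $w$ such that $\partial_wf\ne0$, the class $\partial_wf$ has a flat partition with the same number of parts, and
\[
\depth(w)\le(1+O(\gamma))\frac{2|w|}{d(s-1)}.
\]
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} constructing a shallow word for a class $f\ne0$.\\
Each word found is appended to the output and applied to $f$.
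\begin{enumerate}
\item Split $[d]$ into at most $2/\gamma$ parts of size at most $\lceil\gamma d\rceil$. Make each part flat by Lemma \ref{lem:thin}(a), with $B=\emptyset$.
\item While there are two large parts $B,B'$, say with $|B|\ge|B'|$: if $\delta_{B\cup B'}(f)>6\gamma^5d^2$, make a balanced move. Otherwise merge $B'$ into $B$ by Lemma \ref{lem:thin}(c).
\item Absorb all remaining vertices into the unique large part by Lemma \ref{lem:thin}(c).
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Depth of the constructed word}

\begin{proof}[Proof of Theorem \ref{thm:words}]
If $d/s<10^{15}$, apply Lemma \ref{lem:thin}(a) with $\gamma=1/10$, $B=\emptyset$ and $J=[d]$, which gives depth $O(1)$. Otherwise run Algorithm 1. It stops because every pass through line 2 lowers the degree or the number of parts. In both cases the final class is nonzero and flat on $[d]$, so it equals $1$ (Sec.~\ref{app:facts}).

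The words in line 1 are on disjoint sets, so together they have depth $O(\gamma d/s)$. There are at most $2/\gamma$ merges, each of depth $O(\gamma^3d/s+\gamma^{-4})=O(\gamma^3d/s)$. In line 3 at most $2\gamma d$ vertices lie outside a flat set. Hence $\delta_{[d]}\le2\gamma d^2$ by Lemma \ref{lem:square}(a), and the depth is $O(\gamma d/s)$. The balanced moves have total length at most $m$, so their total depth is at most $(1+O(\gamma))\,2m/(d(s-1))$. Since $m\le d^2/2$, the overall excess is $O(\gamma d/s)=O((d/s)^{14/15})$.
\end{proof}

\section{Factoring Rotations Explicitly}\label{sec:explicit}

Lemma \ref{lem:cover} shows that suitable angles exist without computing them. On the group itself there is a direct construction. Elimination releases rows at a constant rate, and reversed elimination recruits them at the same rate. The cosine--sine decomposition lets the two overlap in time.

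\begin{theorem}\label{thm:explicit}
For even $d$ there is a schedule of length
\[
\frac{d}{s-1}+O\Big(\sqrt{(d/s)\log(2d/s)}\Big)
\]
that reaches all of $\SO(d)$. Given the schedule, the factors of any rotation can be computed with one cosine--sine decomposition and $O(d^3)$ further operations.
\end{theorem}

\section{Reachability Results}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $2\le s\le d$ and every homogeneous space $\M$ of $\SO(d)$,
\[
\frac{2\dim\M}{d(s-1)}\ \le\ T_s(\M)\ \le\ \frac{2\dim\M}{d(s-1)}+O\big((d/s)^{14/15}\big).
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:count}. Conjugating a stabilizer amounts to changing the base point. So by Lemma \ref{lem:stab} some $p\in\M$ is fixed by a group $K$ for which the dual class $f$ of $KF_0$ is nonzero. Its degree is $\binom d2-\dim K\le\dim\M+O(d^{3/2})$. Take $w$ from Theorem \ref{thm:words}. Lemma \ref{lem:cover} gives $\G(w)\D p=\M$, so $T_s(\M)\le\depth(w)+2$. The term $O(d^{3/2})$ contributes only $O(\sqrt d/s)$ steps.
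\end{proof}

For Stiefel, Grassmann and flag manifolds, $p$ can be the standard coordinate point (Sec.~\ref{app:stab}). On $\SO(d)$ every $p$ works.

\begin{corollary}\label{cor:ratio}
Along any sequence of triples $(d,s,\M)$ with $\dim\M/(ds\log(2d/s))\to\infty$,
\[
T_s(\M)=(1+o(1))\,\frac{2\dim\M}{d(s-1)}.
\]
\end{corollary}

Some condition on the dimension is needed. For the sphere with $s=2$ the count is below $2$, but $\Omega(\log d)$ steps are necessary because a step changes the size of the support of a vector by at most a factor of two.

\section{Conclusion}

With well-chosen blocks, sub-cubic steps reach every point of a homogeneous space essentially as soon as they have enough parameters. The result is asymptotic, and we have not optimized the exponent $14/15$ or the large constant in front of it. Our schedules are designed, and we do not know whether the random partitions of \cite{source} reach every point at the same depth. It also remains open to compute the schedules and angles of Theorem \ref{thm:main} efficiently for general $\M$.

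\newpage
\section{APPENDIX: Block Rotations Reach Every Homogeneous Space of the Rotation Group at the Dimension Count}

\subsection{Topological Results}

\subsubsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
Let $w=(e_1,\dots,e_m)$, so that $m=\deg f$. We build maps $\psi_a:Z_a\to\Fl$ for $a=m,\dots,0$. Let $Z_m$ be a point mapped to $F_0$. If $e_a=\{i,j\}$, let $Z_{a-1}\to Z_a$ be the bundle of lines in the plane bundle $\psi_a^*(L_i\oplus L_j)$. The map $\psi_{a-1}$ replaces $L_i$ by the chosen line and $L_j$ by its orthogonal complement in that plane, and keeps the other lines. Then $Z_0$ is a closed connected $m$-manifold with $\psi_0(Z_0)=\G(w)F_0$.

Every polynomial can be written as $g=g_0+x_i\,\partial_{e_a}g$, where $g_0$ and $\partial_{e_a}g$ are symmetric in $x_i,x_j$. By the Whitney formula, $\psi_{a-1}^*$ agrees on such polynomials with the pullback of $\psi_a^*$. By Leray--Hirsch, $H^*(Z_{a-1};\F_2)$ is free over $H^*(Z_a;\F_2)$ with basis $1,\psi_{a-1}^*x_i$. Hence $\psi_{a-1}^*g=0$ implies $\psi_a^*\partial_{e_a}g=0$. Since $\partial_wf=1$, we get $\psi_0^*f\ne0$.

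So $\psi_0$ has mod 2 intersection number $1$ with $KF_0$. The same holds for every translate $\mathbf UKF_0$, because $\SO(d)$ is connected. Thus for each $\mathbf U\in\SO(d)$ there are $\mathbf Q\in\G(w)$ and $\mathbf V\in K$ with $\mathbf QF_0=\mathbf U\mathbf VF_0$. The stabilizer of $F_0$ is $\D$, so $\mathbf U\in\mathbf Q\D\mathbf V^{-1}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}

\begin{proof}
The Lie algebra of $\Gamma$ is the sum of its center and of simple ideals, with total rank at most $d/2$. Let $K$ be the connected subgroup generated by the simple ideals of rank greater than $\max(12,2\sqrt d)$. A simple ideal of rank $r$ has dimension $O(r^2)$, so $\dim\Gamma-\dim K=O(d^{3/2})$.

We use a standard consequence of Weyl's dimension formula. A simple Lie algebra of rank $r>12$ is classical, and its complex irreducible representations of dimension less than $r^2/2$ are the trivial one, the standard one and its dual. For the retained ideals $r^2/2>d$. Also no irreducible constituent of $\mathbb C^d$ is nontrivial for two of them, since its dimension would exceed $4d$. So $\mathbb R^d$ is an orthogonal sum of trivial modules and standard modules $\mathbb R^n$, $\mathbb C^n$, $\mathbb H^n$ of individual ideals. Consequently $K$ is a direct product of groups $SO(n)$, $SU(n)$, $Sp(n)$. Conjugate so that the usual real bases of these modules lie along the coordinate axes.

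The orbit $KF_0=K/(K\cap\D)$ is the product of the quotients of these factors by their real diagonal sign matrices. Such a quotient is the manifold of sequences of real lines in the standard module that are pairwise orthogonal over $\mathbb R$, $\mathbb C$ or $\mathbb H$, respectively. The sequences have length $n-1$ for $SO(n)$ and $SU(n)$, and length $n$ for $Sp(n)$. This manifold is an iterated real projective bundle whose tautological line bundles are restrictions of the $L_i$. By Leray--Hirsch, some monomial in the $x_i$ evaluates to $1$ on the fundamental class of $KF_0$. That class is therefore nonzero in $H_*(\Fl;\F_2)$.
\end{proof}

The last paragraph does not need the ranks to be large. For a Stiefel, Grassmann or flag manifold it applies directly to the identity component of the stabilizer of the standard point.

\subsection{The Combinatorics of Block Elimination}

\subsubsection{Proof of Lemma \ref{lem:fire}}

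\begin{proof}
\textbf{A chip game.} Take $n\ge2$ chips at level $0$ and an integer $q\ge2$. In each round, sort the levels as $z_0\le\dots\le z_{n-1}$, pick a uniformly random residue modulo $q$, and cut the list before every index in that residue class. A block with lowest level $z$ receives the levels $z,z+1,z+2,\dots$. By induction the occupied levels form an initial segment of $\{0,1,\dots\}$, because the new levels of a block form an interval containing its old ones. In particular no chip moves down.

Add fictitious chips $z_i=i$ for $i<0$ and extend the cuts to them. This changes nothing, since $z_0=0$. Let $\nu_T(z)$ be the number of chips at level $z\in\mathbb Z$ after $T$ rounds. Each chip is first in its block with probability $1/q$, so
\[
\mathbb E\,\nu_{T+1}(z)\le\frac1q\sum_{u=0}^{q-1}\mathbb E\,\nu_T(z-u).
\]
Hence $\mathbb E\,\nu_T(z)\le1+n\,\mathbb P[X_T=z]$, where $X_T$ is a sum of $T$ independent uniform elements of $\{0,\dots,q-1\}$.

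For $1\le k<n$, the quantity $\sum_{z=0}^{k-1}\nu_T(z)-k$ is a nonnegative integer with mean at most $n\,\mathbb P[X_T<k]$. It vanishes exactly when the levels $0,\dots,k-1$ are singly occupied. Put $x=2k/(q-1)$ and $T_k=\lceil(1+\gamma)x+8\gamma^{-1}\log n\rceil$. Then $T_k-x\ge\gamma T_k/2$ and $T_k-x\ge8\gamma^{-1}\log n$. Hoeffding's inequality gives
\[
\mathbb P[X_{T_k}<k]\le\exp\big(-(T_k-x)^2/(2T_k)\big)\le n^{-2}.
\]
By a union bound over $k<n$, we can fix the residues so that, for every $k<n$, the levels below $k$ are singly occupied after $T_k$ rounds.

\textbf{From chips to vertices.} Put $b=\max(1,\lfloor\gamma s\rfloor)$, $q=\lfloor s/b\rfloor$ and $n=\lceil|W|/b\rceil+1$. Then $b(q-1)\ge(1-2\gamma)(s-1)$ and $n=O(d/(\gamma s))$. Pad $W$ to $nb$ vertices with dummies of level $\infty$ that never fire, and let each chip own $b$ vertices. A firing never empties a level, so the finite vertex levels also form an initial segment.

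We maintain that a chip of level $z$ owns vertices of level at least $bz$. In a round, a block of chips with lowest level $z$ owns at most $s$ vertices. Fire among them until their finite levels are distinct, and return them to the chips of the block in increasing order. Afterwards the $u$-th vertex ($0\le u<b$) of any chip of level $z'$ has level at least $bz'+u$.

Let $k\le|W|$ and $k'=\lceil k/b\rceil<n$. After $T_{k'}$ rounds, at most $i$ vertices have level below $i$, for each $i\le k$. As there are no gaps, the levels $0,\dots,k-1$ are singly occupied, and they stay so. Finally, $T_{k'}\le t(k)$ if $C$ is large enough.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:broadcast}}

\begin{proof}
Run Lemma \ref{lem:fire} for $t(k)$ rounds on $B\cup\{j_1,\dots,j_k\}$, labelling the vertices so that $j_i$ ends at level $k-i$. Keep the firings from levels below $k$ and reverse their order. Each vertex of $B\cup\{j_1,\dots,j_{i-1}\}$ leaves level $k-i$ once, and its partner in that firing either is $j_i$ or leaves later. So the reversed firings from level $k-i$ form the required broadcast $w_i$. At each vertex the original firings occur in order of level. Rearranging the reversed word into $w_1\cdots w_k$ therefore exchanges only disjoint edges.
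\end{proof}

\subsection{Results on Divided Differences}

\subsubsection{Standard facts and leading parts}\label{app:facts}

We use the following facts \cite[Chapters I--II]{macdonald}, reduced modulo $2$. First, $\partial_e(gf)=(\partial_eg)f+(\sigma_eg)\partial_ef$. Next, order $W$ linearly. A word of adjacent edges acts as zero unless it is a reduced word for some $u\in\Sym_W$. In that case its operator $\partial_u$ depends only on $u$, and its length is the number $\ell(u)$ of inversions of $u$. If every pair of positions inverted by $v$ is inverted by $u$, then $\partial_u=\partial_{uv^{-1}}\partial_v$. The longest permutation gives
\[
\partial_Wg=\sum_{\sigma\in\Sym_W}\sigma(g/\Delta_W),\qquad \Delta_W=\prod_{\{i,j\}\subseteq W}(x_i+x_j),
\]
which is symmetric in $W$. Finally $\partial_W\rho_W=1$, where $\rho_W$ is a monomial with exponents $0,1,\dots,|W|-1$.

It follows that a class $f$ killed by all adjacent edges of $W$ equals $\partial_W(\rho_Wf)$. It thus has a representative symmetric in $W$ and is flat on $W$. In $\HH_W$ such a class is constant. Hence every nonzero class of degree $\ell$ in $\HH_W$ is sent to $1$ by some word of $\ell$ adjacent edges.

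\begin{lemma}[leading part]\label{lem:lead}
Let $f\in\HH$ be a nonzero class and $W\subseteq[d]$. There is a nonzero $\varphi\in\HH_W$ of degree $\delta_W(f)$, flat on each subset of $W$ on which $f$ is flat, such that every word $w$ on $W$ with $\partial_w\varphi=1$ is maximal for $f$. In particular, for every ordering of $W$ there is $u\in\Sym_W$ with $\ell(u)=\delta_W(f)$ and $\partial_uf\ne0$.
\end{lemma}

\begin{proof}
Let $g_a$ be homogeneous polynomials lifting a basis of $\HH_W$. They span the polynomial ring over the polynomials symmetric in $W$, so $f=\sum_ag_af_a$ with each $f_a\in\HH$ flat on $W$. For words on $W$ we have $\partial_wf=\sum_a(\partial_wg_a)f_a$. Let $\ell$ be the largest degree of a $g_a$ with $f_a\ne0$. Choose a linear map $\xi:\HH\to\F_2$ that is nonzero on one such $f_a$, and put $\varphi=\sum_{\deg g_a=\ell}\xi(f_a)g_a\ne0$.

Words longer than $\ell$ kill $f$, and words of length $\ell$ satisfy $\xi(\partial_wf)=\partial_w\varphi$. So $\ell=\delta_W(f)$, and $\partial_w\varphi=1$ implies maximality. If $e\subseteq W$ and $\partial_ef=0$, then all words of length $\ell-1$ kill $\partial_e\varphi$, so $\partial_e\varphi=0$.
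\end{proof}

\begin{lemma}[absorbing one vertex]\label{lem:one}
Let $\varphi\in\HH_W$ be a nonzero class, flat on $B\subseteq W$. For each $j\in W\setminus B$ there are an integer $0\le c(j)\le|B|$ and a nonzero class $\varphi'$, flat on $B\cup\{j\}$, such that the broadcasts from $j$ on $B\cup\{j\}$ of length $c(j)$ all send $\varphi$ to $\varphi'$, and longer ones kill $\varphi$. If $c'$ denotes these integers for $\varphi'$ and $B\cup\{j\}$, then $c'(j')\le c(j')+1$ for all remaining $j'$.
\end{lemma}

\begin{proof}
Write $Bj$ for $B\cup\{j\}$. The polynomials symmetric in $B$ are spanned over those symmetric in $Bj$ by $1,x_j,\dots,x_j^{|B|}$. So $\varphi=\sum_{a=0}^{c}x_j^a\varphi_a$, with each $\varphi_a$ flat on $Bj$, $\varphi_c\ne0$ and $c\le|B|$. Let $h_a(A)$ be the complete homogeneous polynomial in the variables of $A$, with $h_a=0$ for $a<0$. For $i\in A$ and $i'\notin A$ we have $\partial_{\{i,i'\}}h_a(A)=h_{a-1}(Ai')$. A broadcast of length $\ell$ reaching $A$ therefore sends $x_j^a$ to $h_{a-\ell}(A)$. This proves the first claim, with $c(j)=c$ and $\varphi'=\varphi_c$.

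For $B\subseteq A$ put $\pi_{A/B}(g)=\partial_A(\rho_Bg)$. If $g$ is symmetric in $B$, then
\[
\pi_{A/B}(g)=\sum_{\sigma\in\Sym_A/\Sym_B}\sigma(g\Delta_B/\Delta_A).
\]
Hence $\pi_{A'/A}\,\pi_{A/B}=\pi_{A'/B}$ on classes flat on $B$, and $\pi_{Bj/B}(x_j^a)=h_{a-|B|}(Bj)$ by Lagrange interpolation. So $a=|B|-c(j)$ is the least exponent with $\pi_{Bj/B}(x_j^a\varphi)\ne0$, and the value there is $\varphi'$. For this $a$ and every $a'<|B|-c(j')$,
\[
\pi_{Bjj'/Bj}(x_{j'}^{a'}\varphi')=\pi_{Bjj'/B}(x_j^ax_{j'}^{a'}\varphi)
=\pi_{Bjj'/Bj'}\big(x_j^a\,\pi_{Bj'/B}(x_{j'}^{a'}\varphi)\big)=0.
\]
Thus $|B|+1-c'(j')\ge|B|-c(j')$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:thin}}

\begin{proof}
Take $\varphi$ from Lemma \ref{lem:lead} for $W=B\cup J$. Absorb the vertices of $J$ by Lemma \ref{lem:one}, each time choosing one whose current value of $c$ is largest. This gives an order $j_1,\dots,j_k$ and lengths $c_1,\dots,c_k$ with
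\begin{equation}\label{eq:mono}
c_{i+1}\le c_i+1.
\end{equation}
The final class is $1$, so $\sum_ic_i=\delta$. For \emph{any} broadcasts $w_i$ from $j_i$ on $B\cup\{j_1,\dots,j_i\}$ with $|w_i|=c_i$, the word $w_1\cdots w_k$ is maximal for $f$. A prefix of a broadcast is a broadcast, so it suffices to schedule broadcasts of lengths at least $c_i$.

\textbf{(a)} Use the broadcasts of Lemma \ref{lem:broadcast}.

\textbf{(b)} Put $n=|B|\ge\gamma^{-2}$. Let $k_0\ge0$ be largest such that $c_1,\dots,c_{k_0}\ge(1-5\gamma)n$. Put $\delta_1=\sum_{i\le k_0}c_i$ and $\delta_2=\delta-\delta_1$. By Lemma \ref{lem:broadcast}, the first $k_0$ broadcasts can be given depth at most
\[
t(k_0)\le(1+O(\gamma))\frac{2\delta_1}{n(s-1)}+O(\Lambda).
\]
Assume $\delta_2>0$. For $i>k_0$, \eqref{eq:mono} gives $c_i\le(1-5\gamma)n+|J|\le(1-4\gamma)n$. In particular $\delta_2\le\gamma^2n^2$. Put
\[
l=\lceil\delta_2/(\gamma n)\rceil\le2\gamma n,\qquad r=\lceil(1-4\gamma)n/l\rceil,
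\]
so that $(1-4\gamma)n\le rl\le(1-2\gamma)n$. Choose $r$ disjoint \emph{groups} of $l$ vertices in $B$. Going through the groups cyclically, assign to each $j_i$ with $i>k_0$ the next $n_i=\lceil c_i/l\rceil$ groups. These are distinct, as $n_i\le r$. The number of assignments is $\sum_in_i\le\delta_2/l+\gamma^2n\le2\gamma n$. So each assignment can be given its own \emph{entry vertex} in $B$ outside all groups. The number of assignments to one group is at most
\[
\frac{\delta_2+\gamma^2nl}{rl}+1\le(1+O(\gamma))\frac{\delta_2}{n}+O(1).
\]

First let each $j_i$ broadcast to its entry vertices. These words are on disjoint sets and each step can multiply the number of reached vertices by $s$, so depth $\lceil\log_sd\rceil=O(\Lambda)$ suffices. Next apply Lemma \ref{lem:broadcast} to every group together with its entry vertices, ordered by $i$. These words are again on disjoint sets, and their depth is at most $(1+O(\gamma))\frac{2\delta_2}{n(s-1)}+O(\Lambda)$.

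The broadcast from $j_i$ to its entry vertices, followed by the broadcasts from those vertices, is a single broadcast $w_i$ on $B\cup\{j_i\}$ of length at least $n_il\ge c_i$. No $w_{i'}$ with $k_0<i'<i$ touches $j_i$ or its entry vertices. The word we scheduled thus differs from $w_{k_0+1}\cdots w_k$ only by exchanges of disjoint edges. Adding the depth bounds proves (b).

\textbf{(c)} Split $J$ into $O(\gamma^{-2})$ sets of size at most $\gamma^2|B|$ and absorb them in turn by (b). The flat set only grows. The concatenated word does not kill $f$, so the lengths add up to at most $\delta$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:square}}

\begin{proof}
\textbf{(a)} Order $W$ with $j$ last and take $u$ from Lemma \ref{lem:lead}. Let $u'\in\Sym_{W\setminus\{j\}}$ have the same inversions as $u$ among the positions other than $j$. Then $\partial_{u'}$ is a right factor of $\partial_u$, so $\partial_{u'}f\ne0$, and $\ell(u')>\ell(u)-|W|$.

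\textbf{(b)} Order $W$ with $B$ before $B'$ and take $u$ from Lemma \ref{lem:lead}. A descent of $u$ inside $B$ or $B'$ would give a right factor $\partial_e$ of $\partial_u$ that kills $f$. So $u$ is increasing on $B$ and on $B'$. Since $|B||B'|\ge\ell(u)>\kappa d$, both sets have more than $\kappa$ elements. Let $A$ consist of the last $\kappa$ positions of $B$, and $A'$ of the first $\kappa$ positions of $B'$.

If $u(\min A)<u(\max A')$, every inversion would meet $A\cup A'$, giving $\ell(u)\le\kappa(|B|+|B'|)\le\kappa d$. Hence $u$ inverts every pair in $A\times A'$. These pairs are exactly the inversions of the permutation that exchanges $A$ and $A'$ and preserves the order in each. Let $v$ be a reduced word for it and $S=A\cup A'$. Then $|v|=\kappa^2$, $\partial_vf\ne0$ and $\delta_W(\partial_vf)\ge\delta_W(f)-\kappa^2$. By (a), removing $S$ costs at most a further $2\kappa d$.
\end{proof}

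\subsubsection{Proof of Lemma \ref{lem:balance}}

\begin{proof}
Let $B_1,\dots,B_g$ be the large parts, so $g\le2/\gamma$. Put $\kappa=\lfloor\gamma^6d\rfloor$ and $\tau_i=\kappa^2|B_i|/d$. A \emph{plan} consists of a partition $W_1,\dots,W_g$ of $\bigcup_iB_i$ and words $w_i$ on $W_i$ such that
\[
|w_i|\ge\tau_i\ \text{ for all }i,\qquad \partial_{w_1}\cdots\partial_{w_g}f\ne0.
\]
These $g$ operators commute. The \emph{displacement} of the plan is $\sum_i|W_i\setminus B_i|$.

\textbf{A plan exists.} Since $\delta_{B\cup B'}(f)>6\gamma^5d^2\ge3g\kappa d$, we can apply Lemma \ref{lem:square}(b) $g$ times. Each time we replace the class by its image under $\partial_v$ and delete $S$ from $B$ and $B'$, which remain flat. This gives disjoint sets $S_1,\dots,S_g$ and words of length $\kappa^2\ge\tau_i$ on them whose product does not kill $f$. Taking $W_i=S_i\cup(B_i\setminus\bigcup_hS_h)$ gives a plan of displacement at most $2g\kappa\le4\gamma^5d$.

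\textbf{Extremal plans are balanced.} Call a plan \emph{extremal} if it has the least displacement and, subject to that, the largest total length. For such a plan put
\[
f_i=\Big(\prod_{h\ne i}\partial_{w_h}\Big)f,\qquad A_i=W_i\cap B_i,\qquad J_i=W_i\setminus B_i.
\]
The word $w_i$ is maximal for $f_i$ on $W_i$. The class $f_i$ is flat on $A_i$, and $w_i$ is nonempty, so $J_i\ne\emptyset$. Both $J_i$ and $B_i\setminus A_i$ have at most $4\gamma^5d\le4\gamma^3|B_i|$ elements. Hence $|A_i|\ge(1-\gamma)|B_i|$ and $|J_i|\le\gamma^2|A_i|$. Moreover,
\begin{equation}\label{eq:load}
|w_i|<\tau_i+|W_i|\le(\kappa^2/d+2)\,|B_i|.
\end{equation}
Indeed, if the first inequality failed, pick $j\in J_i$. By Lemma \ref{lem:square}(a), some word on $W_i\setminus\{j\}$ of length at least $\tau_i$ does not kill $f_i$. Use it in place of $w_i$, and move $j$ to the set $W_h$ with $j\in B_h$. This is a plan of smaller displacement, a contradiction.

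\textbf{Packing the words.} For $i=1,\dots,g$ in turn, replace $w_i$ by the maximal word that Lemma \ref{lem:thin}(b) gives for the current $f_i$ and the sets $A_i,J_i$. A replacement yields a plan with the same sets and lengths. The plan is thus still extremal, and all the properties above persist. By \eqref{eq:load}, each new word has depth at most
\[
(1+O(\gamma))\frac{2(\kappa^2/d+2)}{s-1}+O(\gamma^{-2})=(1+O(\gamma))\frac{2\kappa^2}{d(s-1)},
\]
where we used $\kappa^2/(ds)\ge\gamma^{12}d/(4s)=\gamma^{-3}/4$. The word $w=w_1\cdots w_g$ has the same depth bound, and $|w|\ge\sum_i\tau_i\ge(1-2\gamma)\kappa^2$. By maximality of each $w_i$, the class $\partial_wf$ is flat on every $W_i$. It is also flat on the parts that were not large, which $w$ does not touch.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

\begin{proof}
Let $d=2n$. The cosine--sine decomposition (see \cite{sutton}) writes any $\mathbf U\in\SO(d)$ as
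\[
\mathbf U=(\mathbf A_1\oplus\mathbf A_2)\,\Sigma\,(\mathbf C_1\oplus\mathbf C_2),
\]
where the four blocks are orthogonal $n\times n$ matrices and $\Sigma$ is a product of rotations in the planes $\{i,n+i\}$. Read as Givens elimination, Lemma \ref{lem:fire} makes any orthogonal $n\times n$ matrix triangular, hence a diagonal sign matrix, with $\binom n2$ rotations.

Label the rows so that row $i$ ends at level $i-1$, and eliminate $\mathbf C_1^\top$ and $\mathbf C_2^\top$. Up to signs, this writes $\mathbf C_1\oplus\mathbf C_2$ as a product of steps in which coordinates $i$ and $n+i$ are used only during the \emph{first} $t(i)$ steps. Eliminate $\mathbf A_1$ and $\mathbf A_2$ with the order of rows and columns reversed, and invert the result. Up to signs, this writes $\mathbf A_1\oplus\mathbf A_2$ as a product in which these coordinates are used only during the \emph{last} $t(n+1-i)$ steps. Move all sign matrices to the right. This only negates some angles and leaves a factor in $\D$, which costs two steps.

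Put $T=1+\max_i\,(t(i)+t(n+1-i))$. Start the first product at step $1$, end the second at step $T$, and perform the rotation in the plane $\{i,n+i\}$ at step $t(i)+1$. On each coordinate the three stages occur in the right order and at different times, so this is a schedule. It does not depend on $\mathbf U$. Finally $T\le(1+O(\gamma))\,d/(s-1)+O(\Lambda)$, and we take $\gamma=\min\big(1/10,\sqrt{(s/d)\log(2d/s)}\big)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ratio}}

\begin{proof}
The hypothesis forces $d/s\to\infty$. Passing to subsequences, we may assume that $\dim\M/d^2$ converges. If the limit is positive, Theorem \ref{thm:main} applies directly.

Otherwise the group $K$ of Sec.~\ref{app:stab} has dimension $(\frac12-o(1))d^2$. A factor whose standard module has real dimension $d_a$ has dimension at most $d_a^2/2$, and at most $d_a^2/4$ if it is unitary or symplectic. Since $\sum_ad_a\le d$, one factor is $SO(d-k)$ with $k=o(d)$, acting on a single standard module. Its Lie algebra is an ideal in that of the stabilizer, which therefore lies in $\mathfrak{so}(k)\oplus\mathfrak{so}(d-k)$. So $\dim\M\ge k(d-k)$, and $\M$ is an equivariant image of the Stiefel manifold $\ST(d,k)$.

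The first $t(k)$ rounds of Lemma \ref{lem:fire} take any orthonormal $k$-frame to $(\pm\mathbf e_1,\dots,\pm\mathbf e_k)$. Reversing them and correcting signs by $\D$ gives
\[
T_s(\M)\le t(k)+2\le(1+C\gamma+o(1))\frac{2\dim\M}{d(s-1)}+O(\Lambda).
\]
For fixed $\gamma$, the hypothesis makes $\Lambda$ negligible against the main term. Now let $\gamma\to0$.
\end{proof}

\end{document}
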